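\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Gc}{G_i^{\mathrm c}}
\newcommand{\Wc}{W_i^{\mathrm c}}
\newcommand{\as}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\dist}{\xrightarrow{\mathcal{D}}}

\title{Elementary Asymptotics for Payment Estimators\\ in Aggregated Insurance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

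\begin{document}
\maketitle

\begin{abstract}
Bladt and Christiansen proved that their estimator of macro-level sojourn
payments is strongly consistent and satisfies a functional central limit
theorem. We give short proofs of both results without empirical process
theory or the functional delta method. The estimator has a bounded density
with respect to a deterministic measure, and it is enough to study this
density at one time point at a time. No moment condition on the number of
transitions is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

An insurer typically records whether a policyholder is active, disabled or
dead, together with the amounts paid. The size of a disability benefit,
however, depends on details that this classification leaves out, such as the
degree of disability. The average benefit in each recorded state then has to
be estimated from a portfolio in which policies enter late and leave early.

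\citet{BC2026} formalize this problem by means of observed macro states and
latent micro states, and they propose an inverse-probability-weighted
estimator. Their main results are strong uniform consistency (Theorem~5.1
there) and weak convergence to a Gaussian process (Theorem~6.2 there).
Following \citet{BF2025}, they first control the numerator and the denominator
of the estimator uniformly in time. This involves a decomposition of the
exposure into entry, exit and transition counts, a Glivenko--Cantelli theorem,
bracketing numbers and the bracketing central limit theorem. Hadamard
differentiability of a ratio-integral map then carries the limits over to the
estimator.

We show that all of these steps can be omitted. Sojourn payments are dominated
by one deterministic finite measure, and the density of the estimator with
respect to this measure is the average payment rate of the policies at risk.
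An average of bounded rates is bounded, however few policies it involves.
Consistency therefore follows by dominated convergence. For weak convergence,
a one-line identity bounds the mean squared error of the density, and the
Cauchy--Schwarz inequality turns this bound into both tightness and asymptotic
linearity. We obtain both theorems with the same limits and in the same
topology. The moment assumptions of \citet{BC2026} are not needed, and
consistency also holds without their positivity assumption.

Several ingredients are known. For constant payment rates,
\citet[Section~7]{BC2026} write their estimator as an integrated ratio in
order to compute it, and the empirical version of our influence function
appears in their Remark~6.3. The ratio has the form of the mean estimator for
partially observed curves of \citet{Kraus2015}. Its Gaussian limit was derived
by \citet{Kraus2019} and \citet{PCS2022}, who take the observation indicators
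to be independent of the curves and use uniform convergence of their average.
Here the at-risk indicator and the payment rate are driven by the same jump
process, and no uniform convergence of the denominator is used. Handling a
random denominator by viewing the ratio as a weighted average is a familiar
device in kernel regression, cf.~\citet{DL2009}. Our tightness argument is the
classical compact embedding of the Sobolev space $H^1$ into the continuous
functions, after a change of time. For earlier work on cumulative costs in
multi-state models, see \citet{CLL2003}.

Like \citet{BC2026}, we treat sojourn payments, including lump sums due at
fixed dates. The method relies on this structure, since payments triggered by
transitions generally have no deterministic dominating measure.

Sections~\ref{sec:setup} to~\ref{sec:estimators} recall the model, the
observation scheme and the estimator, and express them through densities.
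Section~\ref{sec:consistency} proves consistency and
Section~\ref{sec:normality} proves asymptotic normality.
Section~\ref{sec:example} revisits a disability model. The appendix contains
the compactness argument.

\section{Micro-level payments and a dominating measure}\label{sec:setup}

Let $Z=(X,S)$ be a c\`adl\`ag jump process on a finite set
$\mathcal X\times\mathcal S$, with macro state $X$, micro state $S$ and
$Z(0-)=Z(0)$. As in \citet[equation~(1)]{BC2026}, the cumulative payments are
\begin{equation}\label{eq:A}
A(t)=\sum_{(j,e)\in\mathcal X\times\mathcal S}
\int_{[0,t]}\ind{Z(s-)=(j,e)}\,\dd A_{(j,e)}(s),\qquad t\in[0,T],
\end{equation}
where the $A_{(j,e)}$ are deterministic right-continuous functions of finite
variation. They need not be monotone or continuous. The total variation of $A$
is bounded by a constant, which justifies the uses of Fubini's theorem below.

Throughout, we fix a macro state $i$ and an interval
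$[\alpha,\beta]\subset[0,T]$, which may depend on $i$, and we write
$I:=(\alpha,\beta]$. The function to be estimated is
\begin{equation*}
B_i(t):=\int_{[0,t]}\frac{G_i(\dd s)}{W_i(s-)},
\end{equation*}
where
\begin{equation*}
G_i(t):=\E\bigg[\int_{[0,t]}\ind{X(s-)=i}\,\dd A(s)\bigg],
\qquad W_i(t):=\Prob(X(t)=i).
\end{equation*}
We set $0/0:=0$, so times with a vanishing denominator do not contribute.

Define the deterministic finite measure
\begin{equation*}
\mu(\dd s):=\sum_{e\in\mathcal S}|\dd A_{(i,e)}(s)|\qquad\text{on }I.
\end{equation*}
By the Radon--Nikodym theorem, $\dd A_{(i,e)}=a_e\,\dd\mu$ for Borel functions
$a_e\colon I\to[-1,1]$. Hence \eqref{eq:A} gives
\begin{equation}\label{eq:dom}
\ind{X(s-)=i}\,\dd A(s)=\ind{X(s-)=i}\,a_{S(s-)}(s)\,\mu(\dd s)
\qquad\text{on }I.
\end{equation}
The next two sections compute the $\mu$-densities of $B_i$ and of its
estimator.

\section{Observation window}\label{sec:window}

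A policy is observed between an entry time $L$ and a censoring time $R$.

\begin{assumption}[Independent window]\label{ass:indep}
The pairs $(L,R)$ and $(X,A)$ are independent, and
$\pi(s):=\Prob(L<s\le R)$ is positive for every $s\in I$.
\end{assumption}

The observed payments and the observed exposure of one policy in state $i$ are
\begin{equation*}
g(t):=\int_{[0,t]}\ind{L<s\le R}\ind{X(s-)=i}\,\dd A(s),
\qquad
y(t):=\ind{L\le t<R}\ind{X(t)=i}.
\end{equation*}
Both are bounded c\`adl\`ag processes. Their means are denoted by $\Gc(t)$ and
$\Wc(t)$, respectively. For $s\in I$, put
\begin{equation*}
Y(s):=y(s-)=\ind{L<s\le R}\ind{X(s-)=i},
\qquad
H(s):=Y(s)\,a_{S(s-)}(s),
\end{equation*}
and
\begin{equation*}
w(s):=\E[Y(s)]=\Wc(s-),\qquad h(s):=\E[H(s)],\qquad b(s):=\frac{h(s)}{w(s)}.
\end{equation*}
The processes $Y$ and $H$ are jointly measurable in $(s,\omega)$, and
$|H|\le Y\le1$. In particular, $|b|\le1$ and $h=bw$. By \eqref{eq:dom}, we have
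$\dd g=H\,\dd\mu$ and $\dd\Gc=h\,\dd\mu$ on $I$.

\begin{proposition}[Density of the target]\label{prop:target}
Under Assumption~\ref{ass:indep}, $\dd B_i=b\,\dd\mu$ on $I$.
\end{proposition}

\begin{proof}
By independence, we may integrate out $(L,R)$ with $(X,A)$ held fixed. This
replaces $\ind{L<s\le R}$ by $\pi(s)$, so $\Gc(\dd s)=\pi(s)\,G_i(\dd s)$ and
$w(s)=\pi(s)\,W_i(s-)$. Since $\pi>0$ on $I$, we get
$B_i(\dd s)=\Gc(\dd s)/w(s)=b(s)\,\mu(\dd s)$.
\end{proof}

This is the substitution formula of \citet[Proposition~3.2]{BC2026}, written
for densities.

\section{Estimator}\label{sec:estimators}

Consider independent copies of the policy and its window, labelled by a
superscript $p=1,2,\dots$. The estimator of \citet{BC2026} is
\begin{equation*}
\mathbb B_i^{(n)}(t):=\int_{[0,t]}
\frac{\mathbb G_i^{(n)}(\dd s)}{\mathbb W_i^{(n)}(s-)},
\qquad
\mathbb G_i^{(n)}:=\frac1n\sum_{p=1}^n g^p,
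\qquad
\mathbb W_i^{(n)}:=\frac1n\sum_{p=1}^n y^p.
\end{equation*}
It is a function of $(X^p,A^p,L^p,R^p)_{p\le n}$. The micro states and the
measure $\mu$ enter only the analysis and need not be known.

Let $H_n:=n^{-1}\sum_{p\le n}H^p$, $Y_n:=n^{-1}\sum_{p\le n}Y^p$ and
$b_n:=H_n/Y_n$. Then $\dd\mathbb B_i^{(n)}=b_n\,\dd\mu$ on $I$. Because
$|H_n|\le Y_n$, the relations
\begin{equation}\label{eq:bounded}
|b_n|\le1,\qquad H_n=b_nY_n
\end{equation}
hold everywhere, even at times when no policy is at risk. By
Proposition~\ref{prop:target}, the estimation error at $t\in[\alpha,\beta]$ is
\begin{equation}\label{eq:error}
\Delta_n(t):=\big(\mathbb B_i^{(n)}(t)-\mathbb B_i^{(n)}(\alpha)\big)
-\big(B_i(t)-B_i(\alpha)\big)
=\int_{(\alpha,t]}(b_n-b)\,\dd\mu .
\end{equation}
For asymptotic normality we also use Assumption~4.3 of \citet{BC2026}.

\begin{assumption}[Positivity]\label{ass:pos}
The function $\Wc$ is bounded away from zero on $[\alpha,\beta]$.
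\end{assumption}

\section{Strong consistency of the estimator}\label{sec:consistency}

The representation \eqref{eq:error} yields convergence in total variation, and
hence uniform convergence.

\begin{theorem}[Strong uniform consistency]\label{th:cons}
Under Assumption~\ref{ass:indep},
\begin{equation*}
\sup_{t\in[\alpha,\beta]}|\Delta_n(t)|\le\int_I|b_n-b|\,\dd\mu\as0 .
\end{equation*}
\end{theorem}

\begin{proof}
Fix $s\in I$. If $w(s)>0$, the strong law of large numbers for $H_n(s)$ and
$Y_n(s)$ gives $b_n(s)\to b(s)$ almost surely. If $w(s)=0$, then almost surely
$b_n(s)=0=b(s)$ for all $n$. By Fubini's theorem, with probability one,
$b_n\to b$ holds $\mu$-almost everywhere. Since $|b_n-b|\le2$ and $\mu$ is
finite, dominated convergence completes the proof.
\end{proof}

\section{Asymptotic normality}\label{sec:normality}

We first describe the limit. Let $(\xi_G,\xi_W)$ be a centered Gaussian process
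on $[\alpha,\beta]$ with the same covariance and cross-covariance functions as
$(g,y)$. The limit found by \citet[Theorem~6.2]{BC2026} is
\begin{equation}\label{eq:zeta}
\zeta_i(t)=\int_{(\alpha,t]}\frac{\xi_G(\dd s)}{\Wc(s-)}
-\int_{(\alpha,t]}\frac{\xi_W(s-)}{\Wc(s-)^2}\,\Gc(\dd s).
\end{equation}
We read the right-hand side as the mean-square limit of its left-endpoint
Riemann sums on equidistant grids, which requires no path regularity.
Remark~\ref{rem:pathwise} shows that, under their assumptions, this agrees
with their pathwise reading. The law of $\zeta_i$ is determined by the
influence function
\begin{equation*}
\varphi(t):=\int_{(\alpha,t]}\frac{H-bY}{w}\,\dd\mu ,
\end{equation*}
which is bounded and centered under Assumption~\ref{ass:pos}.

\begin{proposition}[Covariance of the limit]\label{prop:limit}
Under Assumption~\ref{ass:pos}, the process $\zeta_i$ is well defined, centered
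and Gaussian, with $\E[\zeta_i(s)\zeta_i(t)]=\E[\varphi(s)\varphi(t)]$.
\end{proposition}

\begin{theorem}[Weak convergence of the estimator]\label{th:clt}
Under Assumptions~\ref{ass:indep} and~\ref{ass:pos}, the process $\zeta_i$ has
a tight c\`adl\`ag version, and
\begin{equation*}
\sqrt n\Big(\big(\mathbb B_i^{(n)}-\mathbb B_i^{(n)}(\alpha)\big)
-\big(B_i-B_i(\alpha)\big)\Big)\dist\zeta_i
\qquad\text{in }\ell^\infty([\alpha,\beta]).
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
With $t_k:=\alpha+k(t-\alpha)/m$, the Riemann sums of \eqref{eq:zeta} are
$\Lambda_{m,t}(\xi_G,\xi_W)$, where
\begin{equation}\label{eq:riemann}
\Lambda_{m,t}(u,v):=\sum_{k=1}^m\frac{u(t_k)-u(t_{k-1})}{\Wc(t_{k-1})}
-\sum_{k=1}^m\frac{v(t_{k-1})}{\Wc(t_{k-1})^2}
\big(\Gc(t_k)-\Gc(t_{k-1})\big).
\end{equation}
Apply the same linear map to $(g,y)$. The result has mean
$\Lambda_{m,t}(\Gc,\Wc)=0$. If $[s]$ denotes the last grid point strictly
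before $s$, then bounded convergence gives
\begin{equation*}
\Lambda_{m,t}(g,y)=\int_{(\alpha,t]}
\bigg(\frac{H(s)}{\Wc([s])}-\frac{y([s])\,h(s)}{\Wc([s])^2}\bigg)\mu(\dd s)
\longrightarrow\varphi(t)
\end{equation*}
in $L^2(\Prob)$ as $m\to\infty$. The centered Gaussian family
$(\Lambda_{m,t}(\xi_G,\xi_W))_{m,t}$ has the same covariances as the centered
family $(\Lambda_{m,t}(g,y))_{m,t}$. It is therefore Cauchy in $L^2(\Prob)$ for
each $t$, and its limits form a centered Gaussian process with the covariance
of $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Write $\|\cdot\|_2$ for the norm of $L^2(\Prob)$, let
$\kappa:=\int_I w^{-1}\,\dd\mu<\infty$, and set
\begin{equation*}
U_n:=\sqrt n\,(H_n-h),\qquad V_n:=\sqrt n\,(Y_n-w),\qquad
D_n:=\sqrt n\,(b_n-b).
\end{equation*}
From $H_n=b_nY_n$ and $h=bw$ we obtain the identity
\begin{equation}\label{eq:key}
wD_n=U_n-b_nV_n .
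\end{equation}
At each fixed time, $U_n$ and $V_n$ are centered with the variances of $H$ and
$Y$. Both variances are at most $w$, because $H^2\le Y^2=Y$. Together with
\eqref{eq:key} and $|b_n|\le1$, this shows that
\begin{equation}\label{eq:moment}
\|V_n(s)\|_2\le\sqrt{w(s)},\qquad \|D_n(s)\|_2\le\frac{2}{\sqrt{w(s)}},
\qquad s\in I .
\end{equation}

\emph{Finite-dimensional distributions.} Inserting $b_n=b+D_n/\sqrt n$ into
\eqref{eq:key} gives
\begin{equation*}
D_n=\sqrt n\,\frac{H_n-bY_n}{w}-\frac{D_nV_n}{\sqrt n\,w}.
\end{equation*}
Integrate with respect to $\mu$ over $(\alpha,t]$. By \eqref{eq:error}, the
Cauchy--Schwarz inequality in $L^2(\Prob)$ and \eqref{eq:moment},
\begin{equation}\label{eq:linear}
\E\bigg[\sup_{t\in[\alpha,\beta]}\Big|\sqrt n\,\Delta_n(t)
-\frac1{\sqrt n}\sum_{p=1}^n\varphi^p(t)\Big|\bigg]
\le\int_I\frac{\|D_n\|_2\,\|V_n\|_2}{\sqrt n\,w}\,\dd\mu
\le\frac{2\kappa}{\sqrt n}.
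\end{equation}
By the multivariate central limit theorem and Proposition~\ref{prop:limit},
the finite-dimensional distributions of $\sqrt n\,\Delta_n$ converge to those
of $\zeta_i$.

\emph{Tightness.} Let $C_n:=\int_I D_n^2\,\dd\mu$. By \eqref{eq:error} and the
Cauchy--Schwarz inequality in $L^2(\mu)$,
\begin{equation}\label{eq:holder}
\big|\sqrt n\,\Delta_n(t)-\sqrt n\,\Delta_n(s)\big|^2\le C_n\,\mu((s,t]),
\qquad \alpha\le s\le t\le\beta,
\end{equation}
and $\E[C_n]\le4\kappa$ by \eqref{eq:moment}. The Arzel\`a--Ascoli argument of
Lemma~\ref{lem:AA} now gives tightness, and with it the asserted convergence.
\end{proof}

\begin{remark}[Pathwise form of the limit]\label{rem:pathwise}
\citet{BC2026} read \eqref{eq:zeta} path by path, and define the first integral
by integration by parts. We check that this gives the same limit whenever the
number of jumps of $X$ has finite mean, which their Assumption~4.2 implies.

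Let $F(t)$ be the sum of the expected total variations of $g$ and $y$ on
$(\alpha,t]$. Then $F$ is finite, nondecreasing and right-continuous, and
$f:=1/\Wc$ has finite variation. Since $g$ and $y$ are bounded,
$\xi:=(\xi_G,\xi_W)$ satisfies $\E[|\xi(t)-\xi(s)|^2]\le C|F(t)-F(s)|$ for a
constant $C$. Thus $F(t)\mapsto\xi(t)$ is a $\frac12$-H\"older map into
$L^2(\Prob)$. Extend it by continuity to the closure of the range of $F$, and
linearly across the gaps. This gives a centered Gaussian process $\Gamma$ on
$[0,F(\beta)]$ that is still $\frac12$-H\"older in $L^2(\Prob)$, so
$\E[|\Gamma(x)-\Gamma(x')|^4]\le C'|x-x'|^2$. By Kolmogorov's criterion, a
process with this bound has a continuous modification
\citep[Theorem~2.2.8]{KS1991}. Then $\Gamma\circ F$ is a tight c\`adl\`ag
version of $\xi$.

For c\`adl\`ag functions $u$ and $v$, summation by parts in
\eqref{eq:riemann} and bounded convergence give
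\begin{equation*}
\Lambda_{m,t}(u,v)\longrightarrow
f(t)u(t)-f(\alpha)u(\alpha)-\int_{(\alpha,t]}u\,\dd f
-\int_{(\alpha,t]}\frac{v(s-)}{\Wc(s-)^2}\,\Gc(\dd s).
\end{equation*}
At $(u,v)=\xi$ this is the pathwise reading of \eqref{eq:zeta}, which therefore
equals the mean-square limit almost surely for each $t$. It is tight, being a
continuous linear image of $\xi$. Tight laws on $\ell^\infty([\alpha,\beta])$
with equal finite-dimensional distributions coincide, so it is the limit in
Theorem~\ref{th:clt}.
\end{remark}

\begin{remark}[Vanishing exposure]\label{rem:weak}
Instead of Assumption~\ref{ass:pos}, suppose only that $w>0$ on $I$ and that
the measure $\dd\nu:=w^{-1/2}\,\dd\mu$ is finite. Then $\sqrt n\,\Delta_n$ still
converges in $\ell^\infty([\alpha,\beta])$ to a tight centered Gaussian process
with the covariance of $\varphi$. Indeed, $\|\varphi(t)\|_2\le2\nu(I)$ by
Minkowski's integral inequality. The middle term of \eqref{eq:linear} is at
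most
\begin{equation*}
\int_I\|b_n-b\|_2\,\dd\nu\le2\int_I\min\{1,(nw)^{-1/2}\}\,\dd\nu
\longrightarrow0 .
\end{equation*}
Finally, $D_n\,\dd\mu=\sqrt w\,D_n\,\dd\nu$, so \eqref{eq:holder} holds with
$\nu$ in place of $\mu$ and with $C_n=\int_IwD_n^2\,\dd\nu$, whose mean is at
most $4\nu(I)$.
\end{remark}

\section{Example: disability insurance}\label{sec:example}

In the Markov model of \citet[Section~7]{BC2026}, every policy starts in the
active state at age $50$. The disabled state $i=2$ has ten micro states, and
micro state $e$ pays at rate $e$. The window is $L=50$ and $R=\min(70,U)$, with
$U$ independent of the policy and uniform on $(63,75)$. Thus
$\mu(\dd s)=55\,\dd s$, and $\pi\ge5/12$ on $(50,70]$.

Nobody is disabled at age $50$, so Assumption~\ref{ass:pos} excludes intervals
that begin there. However, on $[50,70]$ the total exit rate of every state is
at most some $\overline\lambda<\infty$, and the disability rate is at least some
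$\underline\lambda>0$. Considering only paths whose single jump before age $s$
leads into disability, we find
\begin{equation*}
w(s)\ge\tfrac5{12}\,\underline\lambda\,\exp(-20\overline\lambda)\,(s-50),
\qquad s\in(50,70].
\end{equation*}
Hence $w^{-1/2}$ is $\mu$-integrable. By Theorem~\ref{th:cons} and
Remark~\ref{rem:weak}, the estimator is uniformly consistent and asymptotically
Gaussian over the entire contract period $[50,70]$.

\begin{thebibliography}{}

\bibitem[Billingsley(1999)]{Bill1999}
Billingsley, P. (1999).
\newblock {\em Convergence of Probability Measures}.
\newblock Wiley, second edition.

\bibitem[Bladt and Christiansen(2026)]{BC2026}
Bladt, M. and Christiansen, M. (2026).
\newblock Payment process estimation in aggregated insurance models.
\newblock {\em arXiv preprint arXiv:2606.31970}.

\bibitem[Bladt and Furrer(2025)]{BF2025}
Bladt, M. and Furrer, C. (2025).
\newblock Conditional Aalen--Johansen estimation.
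\newblock {\em Scandinavian Journal of Statistics}, 52(2):873--902.

\bibitem[Cook et~al.(2003)]{CLL2003}
Cook, R.~J., Lawless, J.~F., and Lee, K.-A. (2003).
\newblock Cumulative processes related to event histories.
\newblock {\em SORT}, 27(1):13--30.

\bibitem[Doukhan and Lang(2009)]{DL2009}
Doukhan, P. and Lang, G. (2009).
\newblock Evaluation for moments of a ratio with application to regression
estimation.
\newblock {\em Bernoulli}, 15(4):1259--1286.

\bibitem[Karatzas and Shreve(1991)]{KS1991}
Karatzas, I. and Shreve, S.~E. (1991).
\newblock {\em Brownian Motion and Stochastic Calculus}.
\newblock Springer, second edition.

\bibitem[Kraus(2015)]{Kraus2015}
Kraus, D. (2015).
\newblock Components and completion of partially observed functional data.
\newblock {\em Journal of the Royal Statistical Society, Series B},
77(4):777--801.

\bibitem[Kraus(2019)]{Kraus2019}
Kraus, D. (2019).
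\newblock Inferential procedures for partially observed functional data.
\newblock {\em Journal of Multivariate Analysis}, 173:583--603.

\bibitem[Park et~al.(2022)]{PCS2022}
Park, Y., Chen, X., and Simpson, D.~G. (2022).
\newblock Robust inference for partially observed functional response data.
\newblock {\em Statistica Sinica}, 32:2265--2293.

\end{thebibliography}

\appendix

\section{A compactness result}\label{app:tools}

We include the standard Arzel\`a--Ascoli argument to show that atoms of $\mu$
cause no difficulty with compactness or measurability. It uses Prokhorov's
theorem: a tight sequence of Borel probability measures on a metric space has
a weakly convergent subsequence \citep[Theorem~5.1]{Bill1999}.

\begin{lemma}[Arzel\`a--Ascoli criterion]\label{lem:AA}
Let $\mu$ be a finite measure on $(\alpha,\beta]$. Let $f_n$ be stochastic
processes with $f_n(\alpha)=0$ and
\begin{equation*}
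|f_n(t)-f_n(s)|^2\le C_n\,\mu((s,t]),\qquad\alpha\le s\le t\le\beta,
\end{equation*}
for random variables $C_n\in[0,\infty)$ with $\sup_n\E[C_n]<\infty$. If the
finite-dimensional distributions of $f_n$ converge, then $f_n$ converges weakly
in $\ell^\infty([\alpha,\beta])$ to a tight c\`adl\`ag process with the limiting
finite-dimensional distributions.
\end{lemma}

\begin{proof}
Put $M(t):=\mu((\alpha,t])$. For $c\in\mathbb N$, let $K_c$ be the set of
functions $f$ with $f(\alpha)=0$ and $|f(t)-f(s)|^2\le c\,|M(t)-M(s)|$ for all
$s,t$. This set is closed and bounded in $\ell^\infty([\alpha,\beta])$. Cut
$[0,M(\beta)]$ into finitely many intervals of length at most
$\varepsilon^2/c$. On the preimage under $M$ of each interval, every $f\in K_c$
oscillates by at most $\varepsilon$. So for every $\varepsilon>0$, the set
$K_c$ lies within distance $\varepsilon$ of a bounded subset of a
finite-dimensional space. Hence $K_c$ is compact.

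The union $K:=\bigcup_cK_c$ is separable and consists of c\`adl\`ag functions.
Distances in $K$ are thus suprema over a fixed countable set of times, and the
coordinates generate the Borel $\sigma$-field of $K$. Consequently, the $f_n$
are Borel random elements of $K$, and a law on $K$ is determined by its
finite-dimensional distributions.

Markov's inequality gives $\Prob(f_n\notin K_c)\le\E[C_n]/c$, so the sequence
is tight. By Prokhorov's theorem, every subsequence has a further subsequence
that converges weakly in $K$. All these limits have the same
finite-dimensional distributions and therefore coincide. Thus $f_n$ converges
weakly in $K$, and hence in $\ell^\infty([\alpha,\beta])$. The limit is tight
because $K$ is $\sigma$-compact.
\end{proof}

\end{document}
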